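\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\renewcommand{\P}{\mathbb{P}}

\title{Privacy Amplification for Shuffled PNSGD \\ via a Tail Integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the privacy guarantee of Sordello, Bu and Dong for projected noisy stochastic gradient descent (PNSGD) on a shuffled dataset. Its existing proof rests on a contraction theorem for the hockey-stick divergence, which is obtained by decomposing the two distributions being compared. We prove the guarantee directly from the definition of differential privacy, with the same constants, for both Gaussian and Laplace noise. The amplification step takes one display: we integrate the privacy inequality over an interval of length $B$, and this multiplies its additive error by $B$. No divergence, contraction coefficient or decomposition of the laws of the iterates is needed. The asymptotic and online guarantees follow as short corollaries.
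\end{abstract}

\section{Introduction}
\label{sec_intro}

Differential privacy (DP) \citep{dwork2006calibrating,dwork2006our} limits how much the output of an algorithm can depend on one record. When a noisy iterative algorithm publishes only its final state, the steps taken after a record is used help to conceal it. This effect is called privacy amplification by iteration \citep{feldman2018}. It favors the early records, and shuffling the data spreads the benefit evenly. \citet{sordello2021} quantified the resulting guarantee for PNSGD. Our aim is to give an elementary and self-contained proof of their theorem.

We first fix the notation. Throughout, $\epsilon\ge0$ and $\gamma=e^\epsilon$. For random variables $X,Y$ and $\delta\ge0$, write $X\preceq_\delta Y$ if
\begin{equation}
\label{eq_dp}
\P(X\in S)\le\gamma\,\P(Y\in S)+\delta\qquad\text{for every measurable set }S.
\end{equation}
A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathcal M(D)\preceq_\delta\mathcal M(D')$ whenever the datasets $D$ and $D'$ differ in one entry. Applying the same measurable map to $X$ and $Y$ preserves \eqref{eq_dp}, as one sees by taking preimages.

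Let $\K\subset\R^d$ be compact and convex, with diameter $D_\K$ and Euclidean projection $\Pi_\K$. We may assume that $\K$ has nonempty interior.\footnote{A one-point set is trivial. Otherwise work in the affine hull of $\K$. The map $\Pi_\K$ factors through the orthogonal projection onto this hull, which sends the gradient of the loss to the gradient of its restriction, and isotropic Gaussian noise to isotropic Gaussian noise of the same scale.} For each record $x$, the loss $\ell(\cdot,x)$ is differentiable, and on $\K$ it is $L$-Lipschitz and $\rho$-strongly convex with a $\beta$-Lipschitz gradient. Here $0\le\rho\le\beta$ and $\beta>0$. Given records $x_1,\dots,x_n$ and a starting point $w_0\in\K$ drawn independently of the data, PNSGD computes
\[
\boxed{\;w_t=\Pi_\K\bigl(w_{t-1}-\eta\,(\nabla\ell(w_{t-1},x_t)+Z_t)\bigr),\qquad t=1,\dots,n,\;}
\]
and releases $w_n$. The $Z_t$ are independent copies of a noise variable $Z$. This is either Gaussian, $N(0,\sigma^2I_d)$, or, when $\K$ is an interval of $\R$, Laplace with density $e^{-|z|/v}/(2v)$. \emph{Shuffled} PNSGD first puts the records in a uniformly random order.

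The learning rate satisfies the usual condition $0<\eta\le2/(\beta+\rho)$. This condition is not displayed by \citet{sordello2021}, but it is the standard one under which their constant
\[
M=\sqrt{1-\frac{2\eta\beta\rho}{\beta+\rho}}
\]
is a Lipschitz constant for the gradient step. Appendix~\ref{app_step} shows that the theorem is false if $\eta$ is unrestricted.

Let $Q(t)=\P(N(0,1)>t)$, and put
\[
\theta_\gamma(s)=Q\Bigl(\frac\epsilon s-\frac s2\Bigr)-\gamma\,Q\Bigl(\frac\epsilon s+\frac s2\Bigr)\quad(s>0),\qquad\theta_\gamma(0)=0.
\]
To treat the two noises together, define
\begin{equation}
\label{eq_AB}
\Delta(r)=
\begin{cases}
\theta_\gamma(r/\sigma)&\text{(Gaussian)},\\[2pt]
\bigl(1-e^{\epsilon/2-r/(2v)}\bigr)_+&\text{(Laplace)},
\end{cases}
\qquad A=\Delta(2L),\qquad B=\Delta\Bigl(\frac{MD_\K}{\eta}\Bigr).
\end{equation}
These are the constants $A,B\in[0,1)$ of \citet{sordello2021}.

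After reviewing the earlier proofs in Section~\ref{sec_related}, we prove the main theorem in Section~\ref{sec_shuffled}. Sections~\ref{sec_asymptotic} and~\ref{sec_online} derive the asymptotic and online guarantees.

\section{Related Work}
\label{sec_related}

\citet{asoodeh2020a} showed that PNSGD protects the record in position $j$ with $\delta=AB^{n-j}$, and suggested studying a random order. \citet{sordello2021} quote that result and average it over permutations, using convexity of the hockey-stick divergence $E_\gamma(\mu\|\nu)=\sup_S[\mu(S)-\gamma\nu(S)]$. We keep their averaging step. The substance of the theorem lies in the quoted result, and specifically in the inequality
\begin{equation}
\label{eq_sdpi}
E_\gamma(\mu K\|\nu K)\le E_\gamma(\mu\|\nu)\,\sup_{w,w'}E_\gamma\bigl(K(w)\|K(w')\bigr)
\end{equation}
for a Markov kernel $K$.

The proofs of \eqref{eq_sdpi} in this literature work on the input measures. \citet{balle2019}, on whom \citet{asoodeh2020a} rely, obtain a sharper form as follows. They normalize $\min(\mu,\gamma\nu)$ and write $\mu$ and $\nu$ as mixtures of this measure with two mutually singular remainders. They then pass to a divergence of a different order and reduce to point masses by joint convexity. \citet{asoodeh2020b} start from the Hahn--Jordan decomposition of $\mu-\gamma\nu$ and express $E_\gamma$ through the total variation norm. \citet{hirche2022} extend that argument to quantum channels. Recent papers such as \citet{nuradha2026} and \citet{daeijavad2026} use these results as cited tools, and the former traces the finite-alphabet case to \citet{cohen1998}. A different approach to private mechanisms applied in series is to reduce both of them to binary randomizers \citep[Lemma A.1]{erlingsson2020}.

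Lemma~\ref{lem_product} below is equivalent to \eqref{eq_sdpi}, so its statement is not new. Our contribution is its proof, which replaces these constructions by one application of \eqref{eq_dp} under an integral sign. We have not seen this argument elsewhere, but it combines two familiar ideas. One is to study a kernel through the range of the function $w\mapsto K(w)(S)$, as in the oscillation form of the coefficient of \citet{dobrushin1956}. The other is the folklore use of tail integrals to pass from events to expectations in DP.

The values of $A$ and $B$ come from standard one-step facts, which the earlier proofs also need. These are the privacy profiles of the Gaussian and Laplace mechanisms \citep{ballewang2018,balle2018} and the contractivity of a gradient step \citep{nesterov2004}. We prove them in Appendix~\ref{app_standard}, so that no cited result enters the proof of the main theorem.

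\section{Shuffled PNSGD}
\label{sec_shuffled}

This section proves the following guarantee, for every $n\ge1$, every $\epsilon\ge0$ and both types of noise.

\begin{theorem}[Theorem 2 in \citet{sordello2021}]
\label{thm_main}
On datasets of size $n$, shuffled PNSGD is $(\epsilon,\delta)$-DP with
\[
\delta=\frac An\sum_{k=0}^{n-1}B^k=\frac{A\,(1-B^n)}{n\,(1-B)}.
\]
\end{theorem}

The main step is to show that additive errors multiply.

\begin{lemma}
\label{lem_product}
Let $X,Y$ be random points of $\K$. Let $F(w)=f(w,Z)$, where $f$ is measurable and $Z$ is independent of $(X,Y)$. If $X\preceq_aY$, and $F(w)\preceq_bF(w')$ for all $w,w'\in\K$, then $F(X)\preceq_{ab}F(Y)$.
\end{lemma}

\begin{proof}
Fix $S$, and put $h(w)=\P(F(w)\in S)$ and $m=\inf h\ge0$. The assumption on $F$ gives $m\le h\le\gamma m+b$. Hence
\begin{align*}
\E h(X)&\le\gamma m+\int_{\gamma m}^{\gamma m+b}\P(h(X)>t)\,dt\\
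&\le\gamma m+\gamma\int_m^\infty\P(h(Y)>t)\,dt+ab\;=\;\gamma\,\E h(Y)+ab.
\end{align*}
The second inequality applies $X\preceq_aY$ to the sets $\{h>t\}$ and then enlarges the range of integration, using $\gamma m\ge m$. By independence, $\E h(X)=\P(F(X)\in S)$, and likewise for $Y$.
\end{proof}

The next lemma records the standard one-step facts. Its proof is in Appendix~\ref{app_standard}.

\begin{lemma}
\label{lem_standard}
\textup{(i)} If $\|u-u'\|\le r$, then $u+Z\preceq_{\Delta(r)}u'+Z$.

\noindent\textup{(ii)} For each $x$, the map $w\mapsto w-\eta\nabla\ell(w,x)$ is $M$-Lipschitz on $\K$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
One update from the point $w$ with the record $x$ is
\[
F_x(w)=\Pi_\K\bigl(-\eta(u+Z)\bigr),\qquad\text{where } u=\nabla\ell(w,x)-w/\eta.
\]
Changing $x$ moves $u$ by at most $2L$, since gradients have norm at most $L$. Changing $w$ moves $u$ by at most $MD_\K/\eta$, by Lemma~\ref{lem_standard}(ii). Lemma~\ref{lem_standard}(i) therefore gives, for all $x,x',w,w'$,
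\begin{equation}
\label{eq_onestep}
F_x(w)\preceq_AF_{x'}(w)\qquad\text{and}\qquad F_x(w)\preceq_BF_x(w').
\end{equation}

Run the algorithm on two neighboring datasets with the same permutation, starting point and noise, and call the iterates $w_t$ and $w_t'$. Condition on the permutation, and let $j$ be the position of the differing record. Then $w_{j-1}=w'_{j-1}$, and averaging the first relation in \eqref{eq_onestep} over this common point gives $w_j\preceq_Aw_j'$. Each later update uses the same record in both runs. By the second relation and Lemma~\ref{lem_product}, it multiplies the error by $B$. Thus, given the permutation,
\begin{equation}
\label{eq_position}
w_n\preceq_{AB^{n-j}}w_n'.
\end{equation}
For each set $S$, average this inequality over the permutation. Since $j$ is uniform on $\{1,\dots,n\}$, the error becomes $\frac1n\sum_{j=1}^nAB^{n-j}=\delta$.
\end{proof}

\section{Asymptotic Analysis with Fixed Noise}
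\label{sec_asymptotic}

We now recover the guarantees for noise that is calibrated to $n$. Let
\[
H(\lambda)=\int_0^1e^{-\lambda s}\,ds=\frac{1-e^{-\lambda}}{\lambda}\qquad\text{and}\qquad\lambda_n=n(1-B).
\]
We have $A\le1$ and $B\le e^{-\lambda_n/n}$, and $|H'|\le1/2$ on $(0,\infty)$. So for every $\lambda>0$, the $\delta$ of Theorem~\ref{thm_main} satisfies
\begin{equation}
\label{eq_limit}
\delta\le\frac1n\sum_{k=0}^{n-1}e^{-\lambda_nk/n}\le\frac1n+H(\lambda_n)\le H(\lambda)+\frac1n+\frac{|\lambda_n-\lambda|}{2}.
\end{equation}
It only remains to estimate $\lambda_n$. From here on $M>0$, and $C_1>0$ and $C_2$ are constants for which the noise scales in use are well defined and positive.

\subsection{Laplace Noise}

\begin{corollary}[\citealp{sordello2021}]
\label{cor_laplace}
With Laplace noise of scale
\[
v(n)=\frac{MD_\K}{2\eta\log(n/C_1+C_2)},
\]
shuffled PNSGD is $(\epsilon,\delta)$-DP with $\delta=H(C_1e^{\epsilon/2})+O(1/n)$.
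\end{corollary}

\begin{proof}
For large $n$, \eqref{eq_AB} gives $\lambda_n=nC_1e^{\epsilon/2}/(n+C_1C_2)=C_1e^{\epsilon/2}+O(1/n)$. Apply \eqref{eq_limit}.
\end{proof}

\subsection{Gaussian Noise}

Let $W$ be the Lambert function, so that $W(z)e^{W(z)}=z$ for $z\ge0$.

\begin{corollary}[\citealp{sordello2021}]
\label{cor_gaussian}
With Gaussian noise of scale
\[
\sigma(n)=\frac{MD_\K}{2\eta\sqrt{W\bigl(n^2/(2\pi C_1^2)+C_2\bigr)}},
\]
shuffled PNSGD is $(\epsilon,\delta)$-DP with $\delta=H(2C_1e^{\epsilon/2})+O(1/\log n)$.
\end{corollary}

\begin{proof}
Let $y$ be the square root in the denominator, so that $B=\theta_\gamma(2y)$. The normal tail estimate $Q(t)=(2\pi t^2e^{t^2})^{-1/2}(1+O(t^{-2}))$, valid as $t\to\infty$, gives
\[
1-B=Q\Bigl(y-\frac\epsilon{2y}\Bigr)+e^\epsilon Q\Bigl(y+\frac\epsilon{2y}\Bigr)=\frac{2e^{\epsilon/2}}{\sqrt{2\pi y^2e^{y^2}}}\bigl(1+O(y^{-2})\bigr).
\]
Here $2\pi y^2e^{y^2}=n^2/C_1^2+2\pi C_2$ and $y^2\sim2\log n$. Hence $\lambda_n=2C_1e^{\epsilon/2}+O(1/\log n)$, and \eqref{eq_limit} applies.
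\end{proof}

\section{Online Results with Decaying Noise}
\label{sec_online}

Lemma~\ref{lem_product} is used one update at a time, so the noise scale may vary between updates. For real $s$, let $A(s)$ and $B(s)$ be the constants \eqref{eq_AB} at scale $v(s)$ for Laplace noise, or at scale $\sigma(s)$ for Gaussian noise. We use the conventions $\log0=-\infty$ and $e^{-\infty}=0$.

\begin{corollary}[\citealp{sordello2021}]
Let $\alpha>1$, and run PNSGD without shuffling, using scale $v(t^\alpha)$ or $\sigma(t^\alpha)$ at update $t$. For datasets that differ in entry $i$, the output $w_n$ is $(\epsilon,\delta_n)$-DP, where
\[
\delta_n=A(i^\alpha)\exp\int_{i+1}^{n+1}\log B(s^\alpha)\,ds
\quad\text{decreases to}\quad
\delta^*=A(i^\alpha)\exp\int_{i+1}^{\infty}\log B(s^\alpha)\,ds.
\]
\end{corollary}

\begin{proof}
The argument for \eqref{eq_position} gives the error $A(i^\alpha)\prod_{t=i+1}^nB(t^\alpha)$. The function $B(s)$ is nondecreasing, because the noise scale decreases with $s$ and $\theta_\gamma$ is nondecreasing by \eqref{eq_theta} below. Hence $\log B(t^\alpha)\le\int_t^{t+1}\log B(s^\alpha)\,ds$, and we sum over $t$. The limit follows because the integrand is nonpositive.
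\end{proof}

\section{Conclusion}

The guarantee for shuffled PNSGD follows by averaging the inequality that defines privacy. Averaging over the current iterate gives the factor $A$. Integrating over an interval of thresholds gives a factor $B$ for each later update. Averaging over the position of the record gives the geometric sum. The loss function and the noise enter only through the two one-step relations \eqref{eq_onestep}.

\appendix

\section{Proof of Lemma~\ref{lem_standard}}
\label{app_standard}

For part (i), rescale so that $\sigma=1$ or $v=1$, and put $s=\|u-u'\|\le r$.

\paragraph{(i), Laplace noise.}
By translation and reflection, take $u=0$ and $u'=s$. Let $p(z)=e^{-|z|}/2$ and $\kappa=(s-\epsilon)_+/2$, so that $0\le s-\kappa\le\kappa+\epsilon$. By the triangle inequality, $q(z)=e^{-\kappa}p(z-\kappa)$ is at most both $p(z)$ and $\gamma p(z-s)$. Hence
\[
\P(Z\in S)\le\int_Sq+\int_\R(p-q)\le\gamma\,\P(s+Z\in S)+1-e^{-\kappa},
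\]
and $1-e^{-\kappa}=\Delta(s)\le\Delta(r)$.

\paragraph{(i), Gaussian noise.}
By translation and rotation, take $u=se_1$ and $u'=0$. For $s>0$, the density ratio $e^{sz_1-s^2/2}$ exceeds $\gamma$ exactly on the half-space $\{z_1>\epsilon/s+s/2\}$. This half-space therefore maximizes $\P(u+Z\in S)-\gamma\P(Z\in S)$ among all sets $S$, and in particular among the half-spaces $\{z_1>t\}$. The maximum is
\begin{equation}
\label{eq_theta}
\theta_\gamma(s)=\sup_{t\in\R}\,\bigl[Q(t-s)-\gamma Q(t)\bigr].
\end{equation}
For $s=0$, the maximum and both sides of \eqref{eq_theta} are zero. The right side is nondecreasing in $s$, so $\theta_\gamma(s)\le\theta_\gamma(r)=\Delta(r)$.

\paragraph{(ii).}
We reprove the known fact that a two-sided Taylor bound controls the Lipschitz constant of a gradient \citep[see][]{berger2020}. The map in question is $\psi=\nabla G$, where $G(w)=\frac12\|w\|^2-\eta\ell(w,x)$. Put $c=1-\eta\rho$. The condition on $\eta$ gives $-c\le1-\eta\beta\le c$, and also $c^2=1-\eta\rho(2-\eta\rho)\le M^2$. It suffices to show that $\psi$ is $c$-Lipschitz.

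The first-order Taylor remainder of $\ell(\cdot,x)$ at $w$ lies between $\frac\rho2\|z-w\|^2$ and $\frac\beta2\|z-w\|^2$. So the tangent function $T_w(z)=G(w)+\langle\psi(w),z-w\rangle$ satisfies $|G(z)-T_w(z)|\le\frac c2\|z-w\|^2$ on $\K$. Suppose that the sphere with diameter $[w,w']$ lies in $\K$. For $z$ on this sphere, Pythagoras' theorem gives
\[
|T_w(z)-T_{w'}(z)|\le\frac c2\bigl(\|z-w\|^2+\|z-w'\|^2\bigr)=\frac c2\|w-w'\|^2.
\]
The maximum and minimum of the affine function $T_w-T_{w'}$ on the sphere differ by $\|\psi(w)-\psi(w')\|\,\|w-w'\|$. Hence $\|\psi(w)-\psi(w')\|\le c\|w-w'\|$. Every segment in the interior of $\K$ splits into finitely many segments of this kind, and continuity extends the bound to all of $\K$. \qed

\section{The Learning Rate Must Be Restricted}
\label{app_step}

Take $\K=[-1,1]$, $w_0=1$ and $n=3$, with losses $\ell(w,0)=w^2/2$ and $\ell(w,1)=1-w$. Then $L=\beta=M=1$ and $\rho=0$. Fix $\epsilon$, give either noise the scale $\eta^{-1/2}$, and let $\eta\to\infty$. Then $B\to0$, so the $\delta$ of Theorem~\ref{thm_main} is at most $1/3+o(1)$.

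With probability tending to one, $|Z_t|\le1/2$ for $t=1,2,3$. On this event, and for $\eta\ge4$, the record $0$ sends $\pm1$ to $\mp1$, while the record $1$ sends both points to $1$. The dataset $(0,0,0)$ then gives the output $-1$. Its neighbor $(1,0,0)$ gives the output $1$ exactly when the record $1$ is shuffled to the first or last position. The two probabilities of $\{w_3=1\}$ thus tend to $0$ and $2/3$, so the bound fails for large $\eta$.

\end{document}
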